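# A Boosted Scout-and-Commit Algorithm for Communication-Optimal Distributed Adversarial Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Online decision systems often spread their requests over many workers. In the adversarial $K$-armed bandit problem with $n$ workers and $T$ rounds, isolated workers suffer regret of order $\sqrt{nKT}$, while pooled feedback gives $\sqrt{KT}$. Known methods for reaching the pooled rate send a number of messages linear in $T$. We propose BOSCO, a BOosted Scout-and-COmmit algorithm, which has expected regret $\tilde O(\sqrt{(K+n)T})$ against an oblivious adversary and sends only $\tilde O(n)$ bits in total. A second version has regret $\tilde O(\sqrt{KT})$ with $\tilde O(\sqrt{nT})$ messages. Matching lower bounds show that, up to logarithmic factors, the minimax regret is a three-step staircase in the message budget.

## 1 Introduction

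In the adversarial multi-armed bandit problem, a learner pulls one of $K$ arms in each of $T$ rounds and sees only the reward of that arm. If $g_t\in[0,1]^K$ is the reward vector of round $t$ and $A_t$ is the pulled arm, the regret is
$$\mathrm{Reg}=\max_{a}\sum_{t=1}^T g_t(a)-\mathbb E\sum_{t=1}^T g_t(A_t).$$
Its minimax value is of order $\sqrt{KT}$ (Auer et al., 2002; Audibert and Bubeck, 2009).

We study this problem when the rounds are spread over $n$ workers that communicate through a master. In each round, one worker chosen by the adversary pulls an arm and sees its reward. This is the site prediction model of Kanade et al. (2012), with bandit feedback. Workers that never communicate must each explore all arms, which multiplies the regret by $\sqrt n$. Forwarding every observation avoids this loss but takes order $T$ messages.

For stochastic rewards, the workers can divide the arms among themselves and occasionally announce the good ones. For adversarial rewards, an arm that was good at one worker may be bad at another, or at a later time, so the announcement guarantees nothing. We determine how much communication is needed in this case. Our contributions are as follows.

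- We give an algorithm with regret $\tilde O(\sqrt{(K+n)T})$ that sends $\tilde O(n)$ bits. For $K\ge n$, this is the centralized rate at an average cost of polylogarithmically many bits per worker.
- For $K\le n$, we reach the centralized rate $\tilde O(\sqrt{KT})$ with $\tilde O(\sqrt{nT})$ messages.
- We prove lower bounds for arbitrary protocols. With the two algorithms, they determine the regret–communication trade-off for all $T\ge nK$, up to logarithmic factors.

Here $\tilde O$ and $\tilde\Theta$ hide powers of $\log T$.

## 2 Background

**Stochastic bandits.** Hillel et al. (2013) showed that best-arm identification can be parallelized with few rounds of communication. Wang et al. (2020) obtained near-centralized regret with $\tilde O(n)$ communication. Chawla et al. (2020) gave a protocol in which agents exchange only arm indices. These results require fixed reward distributions.

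**Cooperative adversarial bandits.** Cesa-Bianchi et al. (2016) and Bar-On and Mansour (2019) showed that agents facing common rewards can share the cost of exploration. Qiu et al. (2026) obtained near-optimal rates on gossip networks, for losses averaged over the agents. These algorithms communicate at every step. Synchronizing every $B$ rounds instead gives regret $\tilde O(\sqrt{(K+B)T})$ by the theory of delayed feedback (Zimmert and Seldin, 2020). For fixed $n$ and $K$, keeping regret of order $\sqrt T$ in this way still takes a linear number of messages.

**Distributed experts.** With full information and $T\ge 2n^{2.3}$, Kanade et al. (2012) obtained regret $\tilde O(\sqrt{n^{5(1+\alpha)/6}T})$ with $O(T/n^\alpha)$ messages, for $0<\alpha<1/5$. They asked for the explicit trade-off, and whether $T^{1-\Omega(1)}f(n)$ messages can give regret below $\sqrt{nT}$. Jia et al. (2024) and Woodruff and Zhou (2026) study a different model, in which each loss is split among the servers and the coordinator predicts.

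**Contributions of BOSCO.** To our knowledge, no earlier method for adversarial bandits attains the centralized rate with $T^{1-\Omega(1)}f(n,K)$ messages. BOSCO builds on several known ideas:

- Its lottery is a version of the commitment rule of Awerbuch et al. (1996).
- Stacking learners so that each improves on the previous one appears in online boosting (Beygelzimer et al., 2015) and in low-memory prediction (Peng and Zhang, 2023).
- The second version uses random blocks of full communication (Kanade et al., 2012), a randomly placed threshold (Kalai and Vempala, 2005), and sampled counters (Huang et al., 2012; Liu et al., 2012).

The new ingredients are a boosting reduction that preserves bandit regret and communication up to logarithmic factors, and weak learners that need very few messages.

## 3 Boosted Scout-and-Commit

We first fix the model and the operations from which the algorithm is built.

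**Assumption 1.** We have $K\ge2$ and $T\ge\max\{n,K\}$. The adversary fixes the active workers $i_t$ and the rewards $g_t$ in advance. All nodes know $n$, $K$, $T$ and the round number. A message travels instantly between the master and one worker and holds $O(K)$ numbers. Messages may be sent before and after a pull. A broadcast costs $n$ messages.

Suppose the active worker is also handed a baseline arm $b_t$. We call $y_t(a)=g_t(a)-g_t(b_t)$ the *residual* of arm $a$, and $\mathbb E\sum_t y_t(A_t)$ the *gain* of a protocol.

**Definition 1.** A protocol is a *weak learner with edge $\gamma\in(0,1]$ and overhead $R\ge1$* if, for every fixed sequence $(i_t,g_t,b_t)$ and every arm $a$, its gain is at least $\gamma\sum_t y_t(a)-R$.

The *rise* of a sequence $X$ with $X_0=0$ is
$$D_t(X)=\max_{0\le r\le s\le t}(X_s-X_r).$$
We say that $X$ has a *$(w,H)$-climb* if, for some $t$, we have $D_t(X)\ge w$ and $X_s\ge-H$ for all $s\le t$. It has such a climb *after $\tau$* if $(X_s-X_\tau)_{s\ge\tau}$ has one. The *path* of arm $a$ on a set $I$ of rounds is $Y_t=\sum_{s\in I,\,s\le t}y_s(a)$.

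Let $Q=\lceil C_0\ln T\rceil$, where $C_0$ is a sufficiently large absolute constant. For sets of at most $\ell$ rounds and a height $h$ with $Q^4\sqrt\ell/3\le h\le\ell$, put
$$\Delta=\frac h{4Q},\quad w=\frac\Delta4,\quad \varepsilon=\frac\Delta8,\quad u=\frac{24Q\ell}{\varepsilon^2},\quad v=\frac{\sqrt\ell}{w},\quad W=5vh=80Q\sqrt\ell. \tag{1}$$
Then $\Delta\ge4$, $u=O(Q^3\ell/h^2)$ and $v=O(Q^{-3})$. We use four operations.

- *Probe of arm $a$ at rate $r$.* With probability $r$, pull $a$ and record $z_t=g_t(a)$. With probability $r$, pull $b_t$ and record $z_t=-g_t(b_t)$. Otherwise record $0$. Thus $\mathbb Ez_t=ry_t(a)$ and $\mathbb Ez_t^2\le2r$.
- *Scout.* Probe an arm at rate $u$ and estimate its path by $\hat Y_t=u^{-1}\sum_{s\le t}z_s$. The scout is *dropped*, and stops, as soon as $\hat Y_t<-3h$. Until then its *level* is $\min\{2Q,\lfloor D_t(\hat Y)/\Delta\rfloor\}$. A dropped scout keeps its last level.
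- *Lottery.* Arms have nondecreasing integer levels that start at $0$. Each arm gets an independent threshold $\theta\in\{1,\dots,Q-1\}$ with $\Pr(\theta\le j)=2^{j+1-Q}$. The first arm whose level is at least its threshold *wins*. Ties are broken by index.
- *Duel.* Probe an arm at rate $v$. In addition, *bet* on it by pulling it with probability $x_t/2$. Start from $x=0$, and let $x_{t+1}$ be the projection of $x_t+4z_t/\sqrt\ell$ onto $[0,1]$. Stop when the sum of the records falls below $-W$.

Operations share a round through one uniform random number. Each owns a fixed subinterval of $[0,1]$; a bet owns length $1/2$ and uses a fraction $x_t$ of it. If no operation fires, the worker pulls $b_t$. The gains of the operations therefore add, and the scouts are unaffected by lotteries and duels.

### 3.1 The proposed BOSCO

BOSCO runs a chain of weak learners. Each tries to recover a small fraction of what the previous one missed.

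**Algorithm 1: BOSCO**

1. Given a weak learner with edge $\gamma$, start $J=\lceil3\ln T/\gamma\rceil$ independent copies. Let $\pi$ be the distribution on $\{1,\dots,J\}$ with $\pi_j\propto(1+\gamma/2)^j$.
2. In round $t$, the active worker sets $A_t^0=1$. For $j=1,\dots,J$, it hands the baseline $A_t^{j-1}$ to copy $j$ and obtains that copy's arm $A^j_t$.
3. It draws $L_t\sim\pi$ and pulls $A_t^{L_t}$.
4. It returns the observed reward to copy $L_t$, and the reward $0$ to every other copy.

**Algorithm 2: A weak learner with $O(nQ)$ messages**

1. Let $\ell=\lceil T/n\rceil$. Each worker cuts its own rounds into consecutive *segments* of length $\ell$, the last possibly shorter. There are at most $2n$ segments.
2. The master broadcasts a uniformly random pair of powers of two, with $1\le h\le\ell$ and $1\le m\le2n$, and a fair coin that selects the local or global mode. If $hm<\Lambda:=Q^4\sqrt{(K+n)T}$, the workers only pull the baseline.
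3. Each segment samples each arm independently with probability $p=\min\{1,8Q^2/m\}$ and scouts the sampled arms. If more than $6pK+Q$ arms are sampled, it scouts none.
4. *Local mode.* Each segment holds a lottery on the levels of its scouts. It duels with the winner in its remaining rounds.
5. *Global mode.*
   - The first scout of a segment to reach level $Q$ is its *nominee*, with ties broken by index. The segment reports the nominee's arm and level whenever that level increases to a value above $Q$.
   - The *global level* of arm $a$ is the largest $j\le Q$ such that at least $jQ$ segments have reported level at least $Q+j$ for $a$.
   - The master holds a lottery on the global levels and broadcasts the winner. All current and later segments duel with it.

The pair $(h,m)$ is a guess that some arm climbs by $h$ in $m$ segments. If many segments find a climbing arm on their own, the local mode profits. Otherwise few competing nominees hide that arm from the master, and the global mode profits.

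### 3.2 Discussion

**Why a weak guarantee helps.** A learner that must match the best arm has to keep following the leader as it changes. A learner that needs only a small fraction of the lead can commit once. Algorithm 1 converts that fraction into a regret bound with polylogarithmically many commitments.

**More workers than arms.** Each duel risks about $\sqrt\ell$, so Algorithm 2 has an overhead of about $\sqrt{nT}$ even for two arms. Appendix A.2 gives a second weak learner in which all workers conduct one duel together.

## 4 Regret and Communication Analysis

All results are under Assumption 1. The proofs are in the appendix.

### 4.1 The case of near-linear communication

**Theorem 1.** *BOSCO with Algorithm 2 satisfies*
$$\mathrm{Reg}=O\big(\sqrt{(K+n)T}\,\log^{10}T\big).$$
*It always sends $O(n\log^6T)$ messages, each of $O(\log T)$ bits.*

**Remark 1.** Suppose the workers take turns and each acts $T'$ times. The regret per worker is then $\tilde O(\sqrt{(1+K/n)T'})$. Cesa-Bianchi et al. (2016) obtain this rate on a complete network by communicating at every step.

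### 4.2 The case of centralized regret

**Theorem 2.** *Let $K\le n$. BOSCO with the weak learner of Appendix A.2 satisfies*
$$\mathrm{Reg}=O\big(\sqrt{KT}\log^8T\big)$$
*and sends $O(\sqrt{nT}\log^6T)$ messages in expectation.*

### 4.3 Optimality

**Theorem 3.** *Suppose a protocol sends at most $C$ messages in expectation on every instance. Its messages may have any length, and its nodes may share randomness.*

*(a) On some instance, $\mathrm{Reg}\ge\sqrt{nT}/4-C$.*

*(b) If $T\ge nK$ and $C\le n/8$, then on some instance $\mathrm{Reg}\ge\sqrt{nKT}/60$.*

**Corollary 1.** *Let $T\ge nK$. There is an absolute constant $c$ such that the minimax regret with at most $C$ expected messages is*
$$\begin{cases}\tilde\Theta(\sqrt{nKT}), & C\le n/8,\\ \tilde\Theta(\sqrt{(K+n)T}), & c\,n\log^6T\le C\le\sqrt{nT}/8,\\ \tilde\Theta(\sqrt{KT}), & C\ge c\sqrt{nT}\log^6T.\end{cases}$$

**Remark 2.** The logarithmic powers are large and have not been optimized. The upper bounds concern expected regret, and they rely on the adversary not seeing which arms are scouted.

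| Algorithm | Feedback | Regret | Messages |
|---|---|---|---|
| Isolated workers | Bandit | $\sqrt{nKT}$ | $0$ |
| Pooling every observation | Bandit | $\sqrt{KT}$ | $T$ |
| Synchronizing every $K+n$ rounds | Bandit | $\sqrt{(K+n)T}$ | $nT/(K+n)$ |
| Kanade et al. (2012) | Full | $\sqrt{n^{5(1+\alpha)/6}T}$ | $T/n^\alpha$ |
| BOSCO, Theorem 1 | Bandit | $\sqrt{(K+n)T}$ | $n$ |
| BOSCO, Theorem 2 | Bandit | $\sqrt{KT}$ | $\sqrt{nT}$ |

*Table 1: Regret and communication, without logarithmic factors.*

## 5 Conclusion

Distributing an adversarial bandit problem has two separate costs. Repeated exploration can be removed with about $n$ bits. The remaining regret of $\sqrt{nT}$ comes from not knowing the other workers' recent rewards, and removing it takes about $\sqrt{nT}$ messages. BOSCO meets both thresholds up to logarithmic factors. Reducing those factors and treating adaptive adversaries are left for future work.

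## A Supplementary materials

Put $\delta=2^{-Q/2}$. For large $C_0$ we have $\delta\le1/(100T^2)$, and any union of $O(T^3)$ events of probability $O(2^{-Q})$ has probability at most $\delta$.

We use two Chernoff bounds for a sum $X$ of independent indicators:
$$\Pr(X\ge x)\le2^{-x}\ \text{ for } x\ge6\,\mathbb EX,\qquad \Pr(X\le\mathbb EX/3)\le e^{-2\mathbb EX/9}.$$
We also use the maximal Bernstein inequality. For independent centered terms bounded by $b$ with total variance at most $V$, some partial sum has absolute value at least $x$ with probability at most $2\exp(-x^2/(2V+2bx/3))$.

In particular, consider a probe at rate $r=24QM/\varepsilon^2$ over at most $M$ rounds, where $M\ge\varepsilon$. Taking $b=2$, $V=2rM$ and $x=r\varepsilon/2$ gives
$$\Pr\Big(\max_t\Big|\sum_{s\le t}\big(z_s/r-y_s(a)\big)\Big|\ge\varepsilon/2\Big)\le2e^{-Q}. \tag{2}$$

### A.1 Proof of Theorem 1

The proof uses five lemmas.

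**Lemma 1.** *With a weak learner of edge $\gamma$ and overhead $R$, Algorithm 1 has regret at most $2JR/\gamma$.*

*Proof.* Let $a^*$ be the best arm and $r_j=\mathbb E\sum_t(g_t(a^*)-g_t(A_t^j))$. Copy $j$ faces the rewards $g_t\mathbf 1\{L_t=j\}$ and the baselines $A^{j-1}_t$. Conditionally on all the $L_t$ and on the randomness of the earlier copies, this is a fixed sequence, so Definition 1 applies. Since $L_t$ is independent of $A_t^{j-1}$ and $A_t^j$, taking expectations gives
$$\pi_j(r_{j-1}-r_j)\ge\gamma\pi_jr_{j-1}-R.$$
Put $\pi_0=\pi_1/(1+\gamma/2)$ and $e_j=\pi_jr_j$. Then
$$e_j\le(1-\gamma)(1+\gamma/2)\,e_{j-1}+R,$$
and the coefficient lies in $[0,1-\gamma/2]$. Also $e_0\le(1+\gamma/2)^{-J}T\le1$. By induction, $e_j\le2R/\gamma$. The regret equals $\sum_{j=1}^Je_j$. ∎

**Lemma 2.** *Fix the levels of all arms at all times, and suppose some arm reaches level $Q$. With probability at least $1/4$, the final level of the lottery's winner exceeds its threshold.*

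*Proof.* A winner exists because all thresholds are below $Q$. Let $F_a$ be the final level of arm $a$. The claim fails only if the winner has $\theta_a=F_a$.

The probability that some arm has threshold $1$ is at most $K2^{2-Q}\le1/2$. Now let $2\le F_a<Q$ and fix the other arms' thresholds. If $a$ wins with $\theta_a=F_a$, it also wins with any smaller threshold. Moreover, $\Pr(\theta_a<F_a)=\Pr(\theta_a=F_a)$. Summing over arms gives $\Pr(\text{failure})\le1/2+\Pr(\text{success})$. ∎

Call a scout *accurate* if $|\hat Y_t-Y_t|\le\varepsilon$ up to and including the round in which it is dropped, or throughout if it is never dropped.

**Lemma 3.** *An accurate scout has the following properties.*

*(a) If $Y$ has an $(h,2h)$-climb, the scout reaches level $2Q$.*

*(b) Suppose that at time $\tau-1$ it has not been dropped and its level is below $j$, where $j<2Q$. Then $Y_\tau\le h/2$. If it ever reaches level $j+1$, then $Y$ has a $(w,4h)$-climb after $\tau$, completed before the scout is dropped.*

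*(c) When the scout stops, $Y\ge-4h$.*

*Consequently, a scout that is accurate with probability at least $1-\delta$ has gain at least $-5uh$.*

*Proof.* Accuracy gives $|D_t(\hat Y)-D_t(Y)|\le2\varepsilon$.

(a) Until the climb is complete, $\hat Y\ge-2h-\varepsilon\ge-3h$. At its completion, $D_t(\hat Y)\ge h-2\varepsilon\ge2Q\Delta$.

(b) We have $Y_\tau\le D_\tau(Y)\le j\Delta+2\varepsilon+1\le h/2$. If level $j+1$ is reached at time $t$, then
$$D_t(Y)-D_\tau(Y)\ge\Delta-4\varepsilon-1\ge w.$$
The rise is subadditive over adjacent intervals, so the rise on $[\tau,t]$ is at least $w$. On that interval, $Y_s-Y_\tau\ge-3h-\varepsilon-h/2\ge-4h$.

(c) One round earlier $\hat Y\ge-3h$, so now $Y\ge-3h-\varepsilon-1\ge-4h$.

The gain is $u$ times the expected value of $Y$ when the scout stops. This is at least $-u(4h+\delta T)\ge-5uh$. ∎

The next lemma is the usual analysis of projected gradient steps (Zinkevich, 2003).

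**Lemma 4.** *Let $x_1=0$ and let $x_{s+1}$ be the projection of $x_s+\eta z_s$ onto $[0,1]$. If $S$ is the sequence of partial sums of $z$, then*
$$\sum_{s\le t}x_sz_s\ge\Big(D_t(S)-\frac1\eta\Big)_+-\frac\eta2\sum_{s\le t}z_s^2.$$

*Proof.* For $e\in\{0,1\}$,
$$2\eta(x_s-e)z_s\ge(x_{s+1}-e)^2-(x_s-e)^2-\eta^2z_s^2.$$
Summing with $e=0$ gives the bound without its first term. Next, use $e=1$ on an interval that attains the rise, and $e=0$ before and after it. The three telescoping sums are at least $0$, $-1$ and $-1$. This gives the bound with first term $D_t(S)-1/\eta$. ∎

**Lemma 5.** *Conditionally on the history up to time $\tau$, a duel that starts after $\tau$ has gain at least*
$$\frac w{16}\,\mathbf 1\{\text{the arm's path has a }(w,4h)\text{-climb after }\tau\}-O(Q\sqrt\ell).$$

*Proof.* Let $S$ be the partial sums of the records, imagining that the probe never stops. By Kolmogorov's inequality, except with probability $32v\le1/2$,
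$$|S_s-v(Y_s-Y_\tau)|\le\sqrt\ell/4\quad\text{for all }s\ge\tau. \tag{3}$$
Under (3), a $(w,4h)$-climb after $\tau$ gives a $(\sqrt\ell/2,W)$-climb of $S$. The duel does not stop before this climb is complete.

Since $x_t$ is determined before round $t$, the bets have gain $(2v)^{-1}\mathbb E\sum_tx_tz_t$, summed until the duel stops. Apply Lemma 4 with $\eta=4/\sqrt\ell$ and $\mathbb E\sum z_t^2\le2v\ell$. The gain of the bets is always at least $-2\sqrt\ell$. If there is a climb, it is at least
$$\frac1{2v}\cdot\frac12\cdot\frac{\sqrt\ell}4-2\sqrt\ell=\frac w{16}-2\sqrt\ell.$$
The gain of the probe is the expected value of $S$ at stopping, which is at least $-W-1$. ∎

*Proof of Theorem 1.* Fix a guess with $hm\ge\Lambda$.

**Feasibility and cost.** Since $m\le2n$ and $\ell\le2T/n$, we have $h\ge Q^4\sqrt\ell/3$ and $\ell m\le4T$. The scouts of a segment therefore occupy probability at most
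$$2u(6pK+Q)=O\Big(\frac{Q^5KT}{(hm)^2}+\frac{Q^4\ell}{h^2}\Big)=O(Q^{-3}).$$
So all operations fit into $[0,1]$. By (2) and Lemmas 3 and 5, the negative terms in the gain total at most
$$2n\cdot pK\cdot5uh+O(nQ\sqrt\ell)=O\Big(\frac{Q^5KT}{hm}+Q\sqrt{nT}\Big)=O\big(Q\sqrt{(K+n)T}\big). \tag{4}$$

**A correct guess.** Fix an arm $a^*$. Call the guess *correct* if there is a set $\mathcal I$ of $m$ segments on each of which the path of $a^*$ has an $(h,2h)$-climb. Let $Z$ be the number of duels whose arm has a $(w,4h)$-climb after the duel starts. We show that for a correct guess, $\mathbb EZ=\Omega(m/Q)$ in at least one mode.

Let $\beta_I$ be the probability that some scout of segment $I$ reaches level $Q$. It is the same in both modes.

*Case 1: $\sum_{I\in\mathcal I}\beta_I\ge m/2$.* Consider the local mode and condition on the scouts. Lemmas 2 and 3(b) give
$$\mathbb EZ\ge\tfrac14\sum_{I\in\mathcal I}(\beta_I-\delta)\ge m/16.$$

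*Case 2: $\sum_{I\in\mathcal I}\beta_I<m/2$.* If $p=1$, Lemma 3(a) would give $\beta_I\ge1-\delta$ on $\mathcal I$. Hence $p=8Q^2/m$. Consider the global mode.

Given the other sampled arms of a segment, sampling $a^*$ either leaves the law of their records unchanged or cancels all scouts. So, conditionally on $a^*$ being sampled, another scout reaches level $Q$ with probability at most $\beta_I$.

By Lemma 3(a), in $I\in\mathcal I$ the arm $a^*$ becomes the nominee and reaches level $2Q$ with probability at least $p(1-\beta_I)-\delta$. These events are independent across segments, and their probabilities sum to at least $3Q^2$. Except with probability $\delta$, at least $Q^2$ of them occur, so $a^*$ reaches global level $Q$.

Let $a$ be the winner, $j$ its threshold and $\tau$ the time at which it wins. By Lemma 2, with probability at least $1/4-\delta$ a winner exists and reaches global level $j+1$. On this event:

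- at time $\tau-1$, fewer than $jQ$ segments had reported level at least $Q+j$ for $a$;
- by the end, at least $(j+1)Q$ segments report level at least $Q+j+1$ for $a$.

So at least $Q$ scouts of $a$ are below level $Q+j$ at time $\tau-1$ and later reach level $Q+j+1$.

Let $\mathcal M(a,\tau)$ be the set of all segments, scouting $a$ or not, on which the path of $a$ has a $(w,4h)$-climb after $\tau$. Except with probability $\delta$, all scouts are accurate. Lemma 3(b) then shows that at least $Q$ segments of $\mathcal M(a,\tau)$ sampled $a$.

For each fixed pair $(a,\tau)$, the set $\mathcal M(a,\tau)$ is deterministic. If its size is at most $Q/(6p)$, then $Q$ of its segments sample $a$ with probability at most $2^{-Q}$. Take a union bound over the $KT$ pairs. With probability at least $1/4-3\delta$, the winner satisfies
$$Z=|\mathcal M(a,\tau)|\ge\frac Q{6p}=\frac m{48Q}.$$

In both cases, Lemma 5 shows that a correct guess has gain $\Omega(hm/Q^2)$, less the cost (4).

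**Averaging over guesses.** Consider a segment on which the path of $a^*$ has final value $Y_T\ge1$, and put $H=Y_T-\min_tY_t$. Then $Y_T\le H\le\ell$ and $\min_tY_t\ge-H$. So the path has an $(h,2h)$-climb for the power of two with $h\le H<2h$.

For each $h$, round the number of such segments down to a power of two. This gives
$$\sum_ty_t(a^*)\le2n+4Q\Lambda+4\sum_{\substack{(h,m)\text{ correct}\\ hm\ge\Lambda}}hm.$$
There are at most $Q^2$ guesses, and those with $hm<\Lambda$ have gain zero. Hence Algorithm 2 is a weak learner with edge $\gamma=\Theta(Q^{-4})$ and overhead $O(Q\sqrt{(K+n)T})$.

Lemma 1 with $J=O(Q^5)$ gives the regret bound. Each copy makes at most two broadcasts and $2nQ$ reports, and each message has $O(\log T)$ bits. ∎

### A.2 Proof of Theorem 2

In this subsection we use (1) with $\ell=T$, so $W=80Q\sqrt T$. We first replace Lemma 4 by a distributed betting rule.

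**Lemma 6.** *Let $z\in[-1,1]^T$ be fixed, with partial sums $S$, and let worker $i_t$ learn $z_t$ at the end of round $t$. There is a protocol with $O(Q^2\sqrt{nT})$ expected messages that gives this worker a number $x_t\in[0,1]$ before it learns $z_t$, such that*
$$\mathbb E\sum_tx_tz_t\ge\Omega\Big(\frac{\sqrt T}Q\Big)\mathbf 1\{S\text{ has a }(\sqrt T/2,W)\text{-climb}\}-\frac{\sum_tz_t^2}{2\sqrt T}-1.$$

*Proof.* Cut time into at most $2T/n$ blocks of $n$ rounds, the last possibly shorter. For a block $B$, including its starting point, let $D_B$ be the rise of $S$. Let $R_B$ be the interval between the minimum and maximum of $S$ on $B$.

The master makes the rest of a block *live* as follows. It collects the workers' sums, has each new record forwarded, and answers a query from each active worker. This costs $O(n)$ messages.

A fair coin selects one of two rules. We show that both always satisfy the bound without its first term. We also show that, when there is a climb, one of them gains an additional $\Omega(\sqrt T/Q)$.

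**Rule 1: random live blocks.** Make each block live with probability $\sqrt{n/T}$. In a live block, use Lemma 4 afresh with $\eta=1/\sqrt n$. Elsewhere set $x_t=0$. This takes $O(\sqrt{nT})$ expected messages, and
$$\mathbb E\sum_tx_tz_t\ge\sqrt{n/T}\sum_B(D_B-\sqrt n)_+-\frac{\sum_tz_t^2}{2\sqrt T}.$$
The first term is at least $\sqrt T$ unless
$$\sum_BD_B<3T/\sqrt n. \tag{5}$$

**Rule 2: a random threshold.** The master draws $\sigma$ uniformly from $[-W,W]$. Set $x_t=0$ until the first time that $S\le\sigma$, which may be time $0$. From then on, set $x_t=\mathbf 1\{S_{t-1}>\sigma\}$, and stop for good once $S>\sigma+\sqrt T/4$. While the rule is running,
$$x_tz_t\ge(S_t-\sigma)_+-(S_{t-1}-\sigma)_+-|z_t|\,\mathbf 1\{\sigma\text{ lies between }S_{t-1}\text{ and }S_t\}. \tag{6}$$
The last terms, summed over all $t$, have expectation at most $\sum_tz_t^2/(2W)$. The other terms telescope to a nonnegative number, even if the rule is interrupted. That number is at least $\sqrt T/4$ if the rule reaches its stopping level.

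*Tracking the threshold.* The master tracks the sign of $S-\sigma$ in epochs made of whole blocks. Let $\kappa=6Q\sqrt n$. At the start of an epoch, it collects the workers' sums and computes $d=|S-\sigma|$.

- If $d\le\kappa$, the epoch is a single live block.
- Otherwise, the workers forward each record with probability $\kappa/d$. The master estimates the change in $S$ by $d/\kappa$ times the forwarded sum. If this estimate exceeds $d/2$ in absolute value, the master raises an alarm: the rest of the block is live, and the epoch ends with that block. Without an alarm, the epoch ends after $\lceil d/\kappa\rceil$ blocks.

An epoch costs $O(n)$ expected messages. The estimation error has terms bounded by $d/\kappa$ and total variance at most $2nd^2/\kappa^2$. By Bernstein's inequality, it stays below $d/4$ except with probability $2e^{-Q}$. In that case the sign cannot change without an alarm, and an alarm implies that $S$ has moved by at least $d/4$.

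A second tracker does the same for $\sigma+\sqrt T/4$. Except with probability $\delta$, all estimates of both trackers are this accurate. The master then always knows both signs, and it keeps the workers informed of $x_t$ with $O(n)$ messages per epoch. The exceptional event costs at most $\delta T\le1$ in expected gain.

We interrupt the rule if either tracker would exceed $C_1Q^2\sqrt{T/n}$ epochs, where $C_1$ is a large constant. This gives the message bound.

*Counting epochs.* Assume (5), and let a climb be completed at time $t_1$. Consider only the blocks that end by $t_1$. If $N_B$ is the net change of $S$ on $B$, then $|R_B|\le2D_B-N_B$. Indeed, if the minimum comes first, then $|R_B|=D_B\ge N_B$. Otherwise, the moves from the start to the maximum and from the minimum to the end are each at most $D_B$.

Put $\nu_B=|R_B|+\kappa$. Since $S\ge-W$ up to time $t_1$,
$$\sum_B\nu_B\le\frac{6T}{\sqrt n}+W+\frac{2T\kappa}n=O\Big(\frac{QT}{\sqrt n}\Big).$$
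Define
$$c_B=\frac{\nu_B}{\operatorname{dist}(\sigma,R_B)+\nu_B}.$$
Take a completed epoch with initial distance $d$ and accurate estimates, and let $\nu$ be the sum of $\nu_B$ over its blocks. Each of the three ways of ending the epoch gives $\nu\ge d/4$. Each of its blocks has $\operatorname{dist}(\sigma,R_B)+\nu_B\le d+\nu\le5\nu$. So its $c_B$ sum to at least $1/5$, and at most $1+5\sum_Bc_B$ epochs begin by time $t_1$.

For $0<s<1$, the event $c_B>s$ confines $\sigma$ to an interval of length at most $2\nu_B/s$. Hence
$$\mathbb Ec_B\le\int_0^1\min\Big\{1,\frac{\nu_B}{sW}\Big\}\,ds\le\frac{\nu_B}W(1+\ln W).$$
It follows that $\mathbb E\sum_Bc_B=O(Q\sqrt{T/n})$, and the same holds for the second tracker. By Markov's inequality, for large $C_1$ the probability of an inaccurate estimate or an interruption by time $t_1$ is at most $1/(1280Q)$.

*The gain.* Let $t_0$ minimize $S$ on $[0,t_1]$, where we take $t_1$ to be the first time at which the rise is at least $\sqrt T/2$. Then $-W\le S_{t_0}\le0$ and $S_{t_1}\ge S_{t_0}+\sqrt T/2$.

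With probability $1/(640Q)$, we have $\sigma\in[S_{t_0},S_{t_0}+\sqrt T/4)$. Barring an inaccurate estimate or an interruption, the rule then starts by time $t_0$ and reaches its stopping level by time $t_1$. So with probability at least $1/(1280Q)$, the telescoping part of (6) is at least $\sqrt T/4$. ∎

**Algorithm 3: A weak learner with $O(Q^2\sqrt{nT})$ expected messages**

1. The master broadcasts a uniformly random power of two with $1\le h\le T$. If $h<Q^4\sqrt{KT}$, the workers only pull the baseline.
2. All workers probe all arms at rate $u$. Every $M=\lceil\max\{\sqrt{nT},\varepsilon\}\rceil$ rounds, the master collects each worker's $K$ sums of records. In between, each nonzero record is forwarded with probability $M/T$.
3. The master estimates each path by $1/u$ times the collected sum, plus $T/(uM)$ times the sum forwarded since the last collection. From these estimates it computes levels and drops arms as a scout does. Dropped arms are no longer probed.
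4. The master holds a lottery on these levels and broadcasts the winner. Until the winner is dropped, the workers also probe it at rate $v$ and bet on it with probability $x_t/2$. Here $x_t$ comes from Lemma 6, applied to the records of this extra probe. Those records are set to zero outside this period.

*Proof of Theorem 2.* Let $h\ge Q^4\sqrt{KT}$. Then $2uK=O(Q^{-5})$, so all operations fit into $[0,1]$. The forwarded records of one period form a probe at rate $uM/T=24QM/\varepsilon^2$. Apply (2) to the whole horizon and to each period. Except with probability $\delta$, all the master's estimates are accurate. The proof of Lemma 3 uses only accuracy, so the lemma applies to them.

**Gain.** The scouts cost at most $5uhK=O(\sqrt{KT})$. By Lemma 3(b) and (c), the extra probe costs at most $5vh=O(Q\sqrt T)$.

The records of the extra probe do not depend on the randomness of the betting rule. We may therefore condition on them and apply Lemma 6. As before, the bets have gain $(2v)^{-1}\mathbb E\sum_tx_tz_t$. Since $\mathbb E\sum_tz_t^2\le2vT$ and $1/v\le\sqrt T$, the negative terms of Lemma 6 cost $O(\sqrt T)$.

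Suppose the path of $a^*$ has an $(h,2h)$-climb. By Lemmas 2 and 3, with probability at least $1/4-\delta$ the winner's path has a $(w,4h)$-climb after it wins and before it is dropped. By (3), the partial sums of the extra probe have a $(\sqrt T/2,W)$-climb with probability at least $1/4-\delta-32v\ge1/8$. The positive term of Lemma 6 then contributes
$$\Omega\big(\sqrt T/(vQ)\big)=\Omega(h/Q^2).$$

If $\sum_ty_t(a^*)\ge2Q^4\sqrt{KT}$, then, as in the proof of Theorem 1, such a climb exists for some power of two $h\ge\frac12\sum_ty_t(a^*)$. There are at most $Q$ guesses. So Algorithm 3 has edge $\Theta(Q^{-3})$ and overhead $O(Q\sqrt{KT})$. Lemma 1 with $J=O(Q^4)$ gives the regret bound.

**Messages.** The collections cost $O(\sqrt{nT})$. Forwarding costs at most $2uKM$ in expectation. This is $O(\sqrt{nT})$, because $uK\le1$ and $uK\varepsilon=O(Q^2KT/h)=O(\sqrt{KT})$, with $K\le n$. Betting costs $O(Q^2\sqrt{nT})$. Announcing the guess, the winner and the winner's drop costs $3n$.

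It remains to announce the other drops without broadcasting each one. Every worker cuts its rounds into batches of $\lceil\sqrt{T/n}\rceil$. At the start of a batch, it draws the uniform numbers for that batch in advance. It tells the master which arms' probes will fire, and it receives the list of arms dropped so far. This costs $O(\sqrt{nT})$ messages in total.

When an arm is dropped, the master notifies only the workers whose current batch contains a probe of that arm. The pulls are then exactly the same as under a broadcast.

For a fixed arm and time, the number of such workers is a sum of independent indicators with mean at most $4u\sqrt{nT}$. Except with probability $\delta$, it is below $24u\sqrt{nT}+Q$ for all arms and times. The expected number of notifications is therefore at most
$$24uK\sqrt{nT}+KQ+\delta nK=O(Q\sqrt{nT}).$$
Multiplying the total by $J$ completes the proof. ∎

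### A.3 Proof of Theorem 3

Let $N=\lfloor T/n\rfloor\ge T/(2n)$. The workers take turns in $N$ sweeps, and any remaining rounds have zero rewards. It suffices to bound the average regret under random rewards.

(a) We use the instance with which Kanade et al. (2012) treated protocols that do not communicate. In each sweep, a fair coin selects arm 1 or arm 2. That arm has reward $1$ throughout the sweep, and all other arms have reward $0$. By Khintchine's inequality, the best arm has expected total reward at least
$$\frac{nN}2+\frac n2\sqrt{N/2}\ge\frac{nN}2+\frac{\sqrt{nT}}4.$$

Consider the arm a worker would pull if it received no message between the start of the sweep and its turn. This arm is independent of the sweep's coin, so its expected reward is at most $1/2$. The actual pull differs from it only if the worker receives such a message. The protocol therefore earns at most $nN/2+C$ in expectation.

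(b) Let $\rho=\frac15\sqrt{K/N}\le\frac15$. A uniformly random special arm has independent Bernoulli rewards of mean $1/2+\rho$. The other arms have independent Bernoulli rewards of mean $1/2$. Auer et al. (2002, proof of Theorem A.2) show that, in $N$ rounds, any single learner pulls the special arm at most
$$\frac NK+\frac N2\sqrt{-\frac NK\ln(1-4\rho^2)}$$
times in expectation. For our $\rho$, this is at most $3N/4$.

Apply this bound to the run in which a given worker never receives a message. That run agrees with the real one unless the worker does receive a message. So the workers together pull the special arm at most $3nN/4+NC$ times in expectation. The average regret is thus at least
$$\rho N\Big(\frac n4-C\Big)\ge\frac{n\sqrt{KN}}{40}\ge\frac{\sqrt{nKT}}{60}.\qquad∎$$

### A.4 Proof of Corollary 1

Running a minimax optimal bandit algorithm on each of the at most $2n$ segments gives regret $O(\sqrt{nKT})$ without communication. Theorem 3(b) matches this bound.

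Every protocol has regret $\Omega(\sqrt{KT})$ on some instance (Auer et al., 2002). For $C\le\sqrt{nT}/8$, Theorem 3(a) also gives regret at least $\sqrt{nT}/8$. Together these bounds match Theorem 1.

The last upper bound follows from Theorem 2 when $K\le n$, and from Theorem 1 when $K>n$. ∎
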